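# Essential Solutions at Every Parameter in Coercive Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study continuous coercive vector optimization problems on a locally compact separable metric space. The values lie in a Banach space of dimension $m$, ordered by a closed convex pointed cone with nonempty interior, and the problems need not be convex. For $m\ge2$ and a fixed closed feasible set without isolated points, we construct one arbitrarily small perturbation which, added to *any* locally Lipschitz coercive objective, makes *all* efficient solutions essential. We then let the feasible set move continuously with a parameter in a $\sigma$-compact finite-dimensional metric space. For $2\le m<\infty$, a generic family of objectives has only essential solutions at *every* parameter if and only if the parameters with at least two isolated feasible points form a set of dimension less than $m$. The cases $m=1$ and $m=\infty$ are also settled. Applications to cone constrained problems and pessimistic bilevel problems are given.

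**Key words:** *essential solution, vector optimization, lower semicontinuity, parametric variational principle, covering dimension*

**Mathematics Subject Classification:** *90C31, 90C29, 54C65, 54F45*

## 1 Introduction

A solution of an optimization problem is essential if every nearby problem has a solution near it. A parametric family whose solutions are all essential has a lower semicontinuous solution mapping.

The notion goes back to Fort [6]. Yu [20] and Peng [12] used it to show that, on a compact decision space, most vector problems in the sense of Baire category have only essential weak solutions. Xiang and Zhou [18, 19] characterized essential efficient solutions and studied the continuity of the efficient solution mapping. Generic pointwise well-posedness is treated by Rocca [13]. Fan, Cheng and Wang [5] allowed both the objective and the constraint to vary. They proved that an efficient solution is essential if the constraint mapping is continuous and open, a local compactness condition holds, and no other feasible point has the same value.

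These results concern one problem at a time, or most problems. They leave open whether the unstable problems can be avoided along a whole family. For nonconvex scalar problems they cannot, since a global minimizer must jump when one well sinks below another. Accordingly, the parametric variational principles of Georgiev [7] and of Deville and Procházka [3], which hold at every parameter, assume convexity. The nonconvex principle of Topalova and Zlateva [16] concerns generic parameters.

With $m$ objectives, equality of two values imposes $m$ conditions. One therefore expects instability to become unavoidable once there are $m$ parameters. We show that, for $m\ge2$ and finitely many parameters, this obstruction is caused only by isolated feasible points. There are two main results, both for coercive problems on locally compact separable metric spaces.

* **A universal perturbation (Theorem 3.2).** Let $m\ge2$ and fix a closed feasible set without isolated points. There is an arbitrarily small continuous $p$ such that, for every locally Lipschitz coercive $u$, all efficient solutions of $u+p$ are essential. Consequently, any continuous coercive family on this feasible set with a $\sigma$-compact metric parameter space is stabilized at all parameters by a perturbation independent of the parameter.
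* **An exact criterion for moving constraints (Theorem 3.7).** Let the feasible mapping be lower semicontinuous with closed graph and nonempty values, on a $\sigma$-compact finite-dimensional metric space. For $2\le m<\infty$, a generic family has only essential solutions at all parameters exactly when the parameters with at least two isolated feasible points form a set of dimension less than $m$. In that case the uniqueness condition of [5] holds generically at all solutions and all parameters simultaneously. Otherwise lower semicontinuity fails on a nonempty open set of families.

Both results concern solutions in the decision space. Lower semicontinuity of the set of efficient *values* is automatic in our setting (cf. [15]).

Section 2 contains the definitions and a test for essentiality. Section 3 proves the two theorems and examines their hypotheses. Section 4 treats the model of [5] and pessimistic bilevel problems.

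## 2 Preliminaries

Let $(X,d)$ be a locally compact separable metric space. Let $Z$ be a real Banach space of dimension $m\in\{1,2,\dots,\infty\}$, and let $C\subset Z$ be a closed convex pointed cone with nonempty interior. We write $z\preceq z'$ for $z'-z\in C$ and $z\prec z'$ for $z'-z\in\operatorname{int}C$. Fix $e$ such that $C$ contains the closed unit ball about $e$. Then
$$-\|z\|e\preceq z\preceq\|z\|e,\qquad z\in Z.\tag{2.1}$$

Choose compact sets $X_1\subset X_2\subset\cdots$ such that each compact subset of $X$ lies in one of them. Let $\chi_j:X\to[0,1]$ be Lipschitz, compactly supported and equal to $1$ on $X_j$. Then $\kappa=\sum_j(1-\chi_j)$ is nonnegative and locally Lipschitz, and has compact sublevel sets. It vanishes on $X_1$, which may be any prescribed compact set.

A continuous $u:X\to Z$ is *coercive* if $\{x:u(x)\preceq z\}$ is compact for every $z\in Z$. This is automatic when $X$ is compact. By (2.1), it is preserved by adding a bounded continuous mapping.

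A *problem* is a pair $(u,Q)$ with $u$ coercive and $Q\subset X$ nonempty and closed. For $x\in Q$ put
$$L(x)=\{y\in Q:u(y)\preceq u(x)\}.$$
The point $x\in Q$ is an efficient solution, or simply a *solution*, if $u$ is constant on $L(x)$. It is a *weak solution* if no $y\in Q$ satisfies $u(y)\prec u(x)$. These points form the sets $S(u,Q)\subset S^w(u,Q)$. Every $L(x)$ contains a solution, by Zorn's lemma applied to the compact sets $L(y)$, $y\in L(x)$.

We write $(u_n,Q_n)\to(u,Q)$ when the following three conditions hold.

* $u_n\to u$ uniformly on compact sets.
* Every point of $Q$ is a limit of points $x_n\in Q_n$, and every cluster point of a sequence $x_n\in Q_n$ lies in $Q$.
* For each $z$, the sets $\{x\in Q_n:u_n(x)\preceq z\}$ lie in a common compact set.

**Definition 2.1.** A solution $\bar x$ of $(u,Q)$ is *essential* if $d(\bar x,S(u_n,Q_n))\to0$ whenever $(u_n,Q_n)\to(u,Q)$.

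Throughout, $\Lambda$ is a $\sigma$-compact metric space. The *feasible mapping* $F:\Lambda\rightrightarrows X$ has nonempty values and closed graph. It is also lower semicontinuous (lsc), that is, $\{\lambda:F(\lambda)\cap U\ne\emptyset\}$ is open for every open $U$.

Let $\mathcal F$ be the set of continuous $f:X\times\Lambda\to Z$ such that
$$\{(x,\lambda)\in X\times M:f(x,\lambda)\preceq z\}$$
is compact for all $z\in Z$ and all compact $M\subset\Lambda$. It is a complete metric space under $\min\{1,\sup\|f-f'\|\}$. Put
$$f_\lambda=f(\cdot,\lambda),\qquad S_f(\lambda)=S(f_\lambda,F(\lambda)),\qquad S_f^w(\lambda)=S^w(f_\lambda,F(\lambda)).$$

**Definition 2.2.** A family $f\in\mathcal F$ is *everywhere essential* if, for every $\lambda\in\Lambda$, all solutions of $(f_\lambda,F(\lambda))$ are essential.

**Remark 2.3.** 1) If $\lambda_n\to\lambda$, then $(f_{\lambda_n},F(\lambda_n))\to(f_\lambda,F(\lambda))$. Hence $S_f$ is lsc on $\Lambda$ when $f$ is everywhere essential.

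2) In [5] the feasible set is $g^{-1}(K)$, where $g$ is a continuous open mapping into a Banach space and the closed set $K$ varies in the Hausdorff distance. By [5, Lemmas 3.1 and 3.3], $K\mapsto g^{-1}(K)$ is lsc with closed graph. Thus, for $f\in\mathcal F$, a solution that is essential in our sense is also essential in the sense of [5].

The following test adapts the arguments of [19] and [5, Theorem 3.4].

**Lemma 2.4.** *Let $\bar x\in S(u,Q)$. If every neighborhood of $\bar x$ contains $L(x')$ for some $x'\in Q$, then $\bar x$ is essential. In particular, all solutions are essential if $u$ is injective on $S(u,Q)$.*

*Proof.* Let $(u_n,Q_n)\to(u,Q)$, and let $U\supset L(x')$ be an open neighborhood of $\bar x$. Choose $x_n'\in Q_n$ tending to $x'$, and $y_n\in S(u_n,Q_n)$ with $u_n(y_n)\preceq u_n(x_n')$. Eventually $u_n(y_n)\preceq u(x')+e$, so $(y_n)$ is relatively compact. Its cluster points lie in $L(x')$. Hence $y_n\in U$ for large $n$. Under the injectivity assumption, $L(\bar x)=\{\bar x\}$. □

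The next example shows that we can ask neither for full continuity nor for a scalar version of our results.

**Example 2.5.** Let $X=F(\lambda)=[-2,2]$, $\Lambda=[-1,1]$ and
$$f(x,\lambda)=\big(2d(x,\{-1,1\})+\lambda x\big)e.$$
Let $f'\in\mathcal F$ satisfy $\sup\|f'-f\|<1$. By (2.1), the point $0$ is never a solution for $f'$. All solutions are negative at $\lambda=1$ and positive at $\lambda=-1$. If $S_{f'}$ were both upper and lower semicontinuous, then $\{\lambda:S_{f'}(\lambda)\subset[-2,0)\}$ would be a nonempty proper open and closed subset of $[-1,1]$, which is impossible. When $m=1$, the mapping $S_{f'}$ is upper semicontinuous by the maximum theorem, so it is not lsc.

We use three facts about the covering dimension of separable metric spaces [9, Chapters III, V and VI]. As usual, $\dim\emptyset=-1$.

**(D1)** A countable union of closed sets of dimension at most $n$ has dimension at most $n$.

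**(D2)** If $M$ is compact and $\dim M\ge n\ge1$, there are a continuous $\tau:M\to\mathbb R^n$ and $\eta>0$ such that every continuous $\tau':M\to\mathbb R^n$ with $\sup\|\tau'-\tau\|<\eta$ has a zero.

**(D3)** A space of dimension less than $n$ is a union of $n$ subspaces of dimension at most $0$. Every finite open cover of such a subspace has a finite disjoint open refinement that covers it.

A compact metric space is a *C-space* if, for every sequence $\mathcal U_0,\mathcal U_1,\dots$ of finite open covers, there are finite families $\mathcal V_0,\dots,\mathcal V_J$ that together cover the space, where each $\mathcal V_j$ consists of disjoint open sets and refines $\mathcal U_j$. Closed subsets inherit this property.

Finitely many disjoint relatively open subsets $W_i$ of a subspace extend to the disjoint open sets
$$\Big\{\lambda:\operatorname{dist}(\lambda,W_i)<\operatorname{dist}\Big(\lambda,\bigcup_{l\ne i}W_l\Big)\Big\}.$$
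After intersecting with members of the given cover, we may therefore take disjoint refinements on a subspace to be open in the ambient space. In particular, (D3) shows that finite-dimensional compact metric spaces are C-spaces.

## 3 Main Results

We begin with a fixed feasible set. A *superlinear modulus* is a continuous concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Examples are $t^\alpha$ with $0<\alpha<1$, and moduli equal to $t\log(1/t)$ near $0$. Every such function is subadditive, and is locally Lipschitz on $(0,\infty)$.

The first lemma provides a function whose increments near two different points never have the same order of magnitude.

**Lemma 3.1.** *Let $Q\subset X$ be nonempty and closed, without isolated points, and let $\sigma$ be a superlinear modulus. There are countably many pairwise disjoint nonempty closed sets $Q_k\subset Q$, without isolated points and with dense union in $Q$, and a bounded function $\psi:X\to\mathbb R$ with the following properties.*

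(a) $|\psi(x)-\psi(x')|\le\sigma(d(x,x'))$ *for all $x,x'\in X$.*

(b) *If $y_n\to y$ in some $Q_k$ and $y_n\ne y$, then $\Delta_n=|\psi(y_n)-\psi(y)|$ satisfies $\Delta_n/d(y_n,y)\to\infty$.*

(c) *If also $y_n'\to y'$ in some $Q_l$, with $y_n'\ne y'$ and $y'\ne y$, then $\Delta_n'=|\psi(y_n')-\psi(y')|$ satisfies*
$$\frac{\min\{\Delta_n,\Delta_n'\}}{\max\{\Delta_n,\Delta_n'\}}\to0.$$

*Proof.* Let $W_1,W_3,W_5,\dots$ be a base of nonempty relatively open subsets of $Q$. Assign to each even $i\geq 2$ a positive integer $\pi(i)<i$, so that every positive integer is assigned infinitely often.

We choose distinct points $x_1,x_2,\ldots\in Q$ by induction. Write
$$\delta_n=\min\big(\{1\}\cup\{d(x_i,x_l):i<l\le n\}\big).$$
For odd $i$, take any new point $x_i\in W_i$. For even $i$, take $x_i\ne x_{\pi(i)}$ so close to $x_{\pi(i)}$ that the numbers
$$t_i=d(x_i,x_{\pi(i)}),\qquad s_i=2^{-i}\sigma(t_i)$$
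satisfy
$$t_i\le4^{-i}\delta_{i-1},\qquad t_i\le2^{-i}s_i,\qquad s_i\le2^{-i}s_l\quad\text{for all even }l<i.\tag{3.1}$$
This is possible because $Q$ has no isolated points and $\sigma$ is superlinear. It follows that
$$\delta_i=t_i\quad(i\text{ even}),\qquad \sum_{i>n,\ i\text{ even}}t_i\le\delta_n/8.\tag{3.2}$$

For even $i$, call $x_i$ a child of $x_{\pi(i)}$. For odd $k$, let $Q_k$ be the closure of the tree consisting of $x_k$ and its descendants. Each point of the tree is a limit of its children, so $Q_k$ has no isolated points. The union of the $Q_k$ meets every $W_i$ and is therefore dense.

Let $n\ge k$. By (3.2), each point of the tree lies within $\delta_n/8$ of the most recent member of its ancestral line with index at most $n$. Hence every $y\in Q_k$ lies within $\delta_n/8$ of a unique point $a_n(y)\in\{x_1,\dots,x_n\}$, and this point belongs to the same tree. Consequently the $Q_k$ are disjoint and each $a_n$ is locally constant on $Q_k$. Moreover, for $n>k$,
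$$a_n(y)\ne a_{n-1}(y)\ \Longrightarrow\ n\text{ is even},\quad a_n(y)=x_n,\quad a_{n-1}(y)=x_{\pi(n)}.\tag{3.3}$$
This is clear on the tree, and it extends to $Q_k$ by local constancy.

Let $\beta$ equal $1$ on $[0,1/4]$, equal $0$ on $[3/4,\infty)$, and be affine in between. Define
$$\psi_i(x)=s_i\,\beta\big(d(x,x_i)/t_i\big),\qquad \psi=\sum_{i\text{ even}}\psi_i.$$
The sum is bounded. By concavity of $\sigma$,
$$|\psi_i(x)-\psi_i(x')|\le2s_i\min\{1,d(x,x')/t_i\}\le2^{1-i}\sigma(d(x,x')).$$
Summing gives (a). For $y\in Q_k$ and even $i>k$, (3.2) shows that $\psi_i(y)=s_i$ if $a_i(y)=x_i$, and that $\psi_i(y)=0$ otherwise.

Let $y_n,y$ be as in (b), and let $i_n>k$ be the first index with $a_{i_n}(y_n)\ne a_{i_n}(y)$. It exists because $\delta_i\to0$, and $i_n\to\infty$ by local constancy. By (3.3), $i_n$ is even and the two points are $x_{i_n}$ and $x_{\pi(i_n)}$. Thus
$$x_{i_n}\to y,\qquad d(y_n,y)\le2t_{i_n}=o(s_{i_n}).$$

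Now consider the terms of $\psi(y_n)-\psi(y)$. Those with $k<i<i_n$ vanish, and the term $i=i_n$ equals $\pm s_{i_n}$. The later terms contribute at most $2^{-i_n}s_{i_n}$ in absolute value. The finitely many $\psi_i$ with $i<k$ are Lipschitz and contribute $o(s_{i_n})$. Therefore
$$\Delta_n=(1+o(1))s_{i_n},$$
which proves (b).

In (c) we have likewise $\Delta_n'=(1+o(1))s_{i_n'}$, with $i_n'\to\infty$ and $x_{i_n'}\to y'$. Since $y'\ne y$, eventually $i_n'\ne i_n$. The last inequality in (3.1) gives (c). □

We can now construct the universal perturbation.

**Theorem 3.2.** *Let $m\ge2$, and let $Q\subset X$ be nonempty and closed, without isolated points. For every $\varepsilon>0$ and every superlinear modulus $\omega$, there is $p:X\to Z$ with*
$$\sup\|p\|<\varepsilon,\qquad\|p(x)-p(x')\|\le\varepsilon\,\omega(d(x,x'))\quad(x,x'\in X),$$
*such that, for every coercive $u$ that is locally Lipschitz on $Q$, all solutions of $(u+p,Q)$ are essential.*

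*Proof.* Since $Z\setminus\{0\}$ is connected and $C$ is closed and pointed, there is a unit vector $v\notin C\cup(-C)$. The function $\sigma(t)=\sqrt{t\omega(t)}$ is a superlinear modulus, and $\sigma(t)/\omega(t)\to0$ as $t\downarrow0$. Take $Q_k$ and $\psi$ from Lemma 3.1.

*Step 1: the perturbation.* Choose $\rho_j\in(0,1]$, $j\ge1$, tending to $0$ and such that
$$3^j\sigma(t)\le2^{-j}\omega(t),\qquad 0\le t\le\rho_j.$$
Choose nonempty finite unions $E_1\subset E_2\subset\cdots$ of the sets $Q_k$ with $d(x,E_j)<\rho_j$ for all $x\in Q\cap X_j$. Put
$$\varphi_j(x)=3^j\sigma\big(\min\{d(x,E_j),\rho_j\}\big),\qquad p=\psi v+\sum_{j\ge1}\varphi_je.$$
Then $0\le\varphi_j\le2^{-j}\omega(1)$, and subadditivity gives
$$|\varphi_j(x)-\varphi_j(x')|\le3^j\sigma\big(\min\{d(x,x'),\rho_j\}\big)\le2^{-j}\omega(d(x,x')).\tag{3.4}$$
Together with Lemma 3.1(a) and the boundedness of $\psi$, this shows that $p$ is bounded and has modulus of continuity at most a constant multiple of $\omega$.

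For $\theta>0$ we have $u+\theta p=\theta(\theta^{-1}u+p)$. It therefore suffices to prove the assertion about solutions for this $p$, and then to replace $p$ by a small positive multiple.

Fix $u$, put $w=u+p$, and let $\bar x\in S(w,Q)$. The set
$$N=\{x\in Q:w(x)\preceq w(\bar x)+e\}$$
is compact.

*Step 2: exact penalization.* We use the principle of [2, Proposition 2.4.3], in a vector form proved directly. Choose $r>0$ such that $N_r=\{y\in Q:d(y,N)\le r\}$ is compact, and let $\ell$ be a Lipschitz constant of $u$ on $N_r$. Fix $j\ge2$ so large that
$$N\subset X_j,\qquad \rho_j\le r,\qquad \ell t\le\sigma(t)\quad(0\le t\le\rho_j).$$
Write $E=E_j$. Every $x\in N$ has a nearest point $x^*$ in $E$, and $x^*\in N_r$. Put $t=d(x,x^*)<\rho_j$.

We have $\varphi_j(x)=3^j\sigma(t)$ and $\varphi_i(x^*)=0$ for all $i\ge j$. By (2.1), (3.4) and Lemma 3.1(a),
$$w(x)-w(x^*)\succeq\Big(3^j-\sum_{1\le i<j}3^i-2\Big)\sigma(t)e\succeq\sigma(t)e.\tag{3.5}$$
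In particular, every solution in $N$ belongs to $E$.

*Step 3: increments on $E$.* The set $E$ is a finite disjoint union of closed sets $Q_k$, so each of them is relatively open in $E$. For $i<j$, the function $\varphi_i$ vanishes on the relatively open set $E_i$ and is locally Lipschitz off $E_i$. For $i\ge j$, it vanishes on $E$. Hence $w-\psi v$ is locally Lipschitz on $E$. By Lemma 3.1(b), whenever $y_n\to y$ in $E$ and $y_n\ne y$,
$$w(y_n)-w(y)=\big(\psi(y_n)-\psi(y)\big)\big(v+o(1)\big).\tag{3.6}$$

*Step 4: essentiality.* Choose $z_n\in E\setminus\{\bar x\}$ tending to $\bar x$, and let $U$ be an open neighborhood of $\bar x$. By Lemma 2.4, it is enough to show that $L(z_n)\subset U$ for some $n$, where $L$ refers to $(w,Q)$.

Suppose instead that there are $y_n\in L(z_n)\setminus U$ for all $n$. Eventually $y_n\in N$, so we may assume $y_n\to y\in N\setminus U$. Then $w(y)\preceq w(\bar x)$, and hence $w(y)=w(\bar x)$. Thus $y$ is a solution, $y\in E$ and $y\ne\bar x$.

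Since $d(y_n,y_n^*)\le d(y_n,y)$, we have $y_n^*\to y$. By (3.5), $w(y_n^*)\preceq w(y_n)\preceq w(z_n)$. Therefore
$$\big[w(z_n)-w(\bar x)\big]-\big[w(y_n^*)-w(y)\big]\in C.\tag{3.7}$$

Pass to a subsequence along which either always $y_n^*=y$ or always $y_n^*\ne y$. Divide (3.7) by
$$\max\{|\psi(z_n)-\psi(\bar x)|,\ |\psi(y_n^*)-\psi(y)|\},$$
which is eventually positive. By (3.6) and Lemma 3.1(c), along a further subsequence one bracket contributes $0$ in the limit and the other contributes $v$ or $-v$. Since $C$ is closed, $v\in C\cup(-C)$. This is a contradiction. □

A change of metric removes the Lipschitz assumption for any given family.

**Corollary 3.3.** *Let $m\ge2$ and $F(\lambda)=Q$ for all $\lambda$, where $Q$ has no isolated points. For every $f\in\mathcal F$ and $\varepsilon>0$, there is a continuous $p:X\to Z$ with $\sup\|p\|<\varepsilon$ such that the family $f(x,\lambda)+p(x)$ is everywhere essential.*

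*Proof.* Write $\Lambda=\bigcup_nM_n$ with $M_n$ nonempty and compact. The metric
$$d'(x,x')=d(x,x')+\sum_n2^{-n}\min\Big\{1,\max_{\lambda\in M_n}\|f(x,\lambda)-f(x',\lambda)\|\Big\}$$
induces the topology of $X$ and makes every $f_\lambda$ locally Lipschitz. Coercivity and essentiality depend only on the topology. Apply Theorem 3.2 to $(X,d')$. □

The hypotheses on $m$, $Q$ and $\omega$ in Theorem 3.2 are all needed.

**Proposition 3.4.** *Let $Q\subset X$ be closed with at least two points, and let $p:X\to Z$ be bounded and continuous. Suppose that $Q$ has an isolated point, or that $p$ is locally Lipschitz on $Q$, or that $m=1$. Then $(u+p,Q)$ has a nonessential solution for some coercive $u$ that is locally Lipschitz on $Q$.*

*Proof.* In each case we find a solution and a Lipschitz $\beta:X\to[0,1]$ such that adding $s\beta e$, $s>0$, removes all solutions from a fixed neighborhood of it.

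Suppose $a$ is isolated in $Q$. Put $w=\kappa e+p$ and take $b\in S(w,Q\setminus\{a\})$. Choose $\beta$ with $\beta(a)=1$ and $\beta=0$ on $Q\setminus\{a\}$. For $u=\kappa e+\beta\,(w(b)-w(a))$, the points $a$ and $b$ are solutions with the same value. Adding $s\beta e$ removes $a$.

Suppose $p$ is locally Lipschitz on $Q$. Choose $\kappa$ vanishing at two points $a,b\in Q$, and put $u=\kappa e-p$. Take $\beta=1$ near $a$ and $\beta(b)=0$.

Suppose $m=1$, and identify $(Z,C)$ with $(\mathbb R,\mathbb R_+)$. Take distinct $a,b\in Q$ and closed balls $U,V$ about them of radius $r=d(a,b)/3$. Put
$$u_0=\kappa+c\min\{d(\cdot,\{a,b\}),r\}.$$
For large $c$, the function $u_0+p$ exceeds its values at both $a$ and $b$ wherever $d(\cdot,\{a,b\})\ge r$. Let $\mu_U,\mu_V$ be its minima on $Q\cap U$ and $Q\cap V$, say with $\mu_U\le\mu_V$. Take $\beta=1$ on $U$ and $\beta=0$ on $V$. For $u=u_0+(\mu_V-\mu_U)\beta$, both open balls contain solutions. Adding $s\beta e$ removes those in $U$. □

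We turn to moving feasible sets. Let $A,B\subset X$ be disjoint compact sets. A problem has an *$(A,B)$-tie* if it has weak solutions $a\in A$ and $b\in B$ with the same value. Ties persist in the limit:
$$\text{if }(u_n,Q_n)\to(u,Q)\text{ and each }(u_n,Q_n)\text{ has an }(A,B)\text{-tie, then so does }(u,Q).\tag{3.8}$$
Indeed, pass to convergent subsequences in $A$ and $B$. A point of $Q$ strictly dominating one of the limits could be approximated by points of $Q_n$, contradicting weak efficiency for large $n$.

Let $\mathcal E$ be the Banach space of bounded continuous mappings $X\to Z$. The next lemma removes ties from whole families. In case (b) there is no restriction on the dimension of the family.

**Lemma 3.5.** *Let $(u,Q)$ be a problem, $P$ a compact polyhedron, and $t\mapsto q_t$ a continuous mapping $P\to\mathcal E$. Assume that either*

(a) $\dim P<m$, *or*

(b) $m\ge2$ *and $Q$ has at most one isolated point.*

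*Then $t\mapsto q_t$ can be approximated uniformly by continuous mappings $t\mapsto q_t'\in\mathcal E$ such that no $(u+q_t',Q)$ has an $(A,B)$-tie.*

*Proof.* We may assume that $Q$ meets both $A$ and $B$. Put $u_t=u+q_t$ and fix $\delta>0$. By compactness, there is a finite $R\subset Q\cap(A\cup B)$ such that each $x\in Q\cap(A\cup B)$ has some $y\in R$ with
$$d(x,y)+\max_{t\in P}\|u_t(x)-u_t(y)\|<\delta.\tag{3.9}$$

We shall find a finite $R'$ with $R\subset R'\subset Q$ and continuous $z_y:P\to Z$, $y\in R'$, such that $\|z_y(t)-u_t(y)\|\le c\delta$, with $c$ independent of $\delta$, and such that the following holds.

$(*)$ If $a\in R'\cap A$, $b\in R'\cap B$ and $z_a(t)=z_b(t)$, then $z_y(t)\prec z_a(t)$ for some $y\in R'$.

*Case (a).* Take $R'=R$ and approximate the mappings $t\mapsto u_t(y)$ by piecewise affine ones. The difference of any two has closed nowhere dense image, because $\dim P<m$. After adding suitable small constant vectors, the values $z_y(t)$ are pairwise distinct for every $t$. So $(*)$ holds vacuously.

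*Case (b).* Choose $h\in Z^*$ and $v\in Z$ with $h(e)=0$ and $h(v)=1$. If $Q$ has an isolated point $a_0$, interchange $A$ and $B$ if necessary so that $a_0\notin B$, and put $c_A(t)=h(u_t(a_0))$. Otherwise put $c_A=0$. In both cases let $c_B=c_A+\delta/2$.

Give each $y\in R$ the type $T\in\{A,B\}$ of the set containing it. If $y$ is not isolated in $Q$, put $y^0=y$ and choose a twin $y^1\in Q$ so that (3.9) holds with $x=y^1$. Give the twin the type of $y$. Choose the twins distinct and outside $R$, with those of type $A$ outside $B$ and those of type $B$ outside $A$. Let $R'$ consist of $R$ and the twins.

Let $J:\mathbb R\to\mathbb R$ equal $k$ on $[k-\frac13,k+\frac13]$ for each integer $k$, and be affine on the intervals in between. Let $\zeta:\mathbb R\to[0,1]$ be continuous, with $\zeta(\xi)=0$ if $\operatorname{dist}(\xi,\mathbb Z)\le\frac14$ and $\zeta(\xi)=1$ if $\operatorname{dist}(\xi,\mathbb Z)\ge\frac13$. For nonisolated $y\in R$ of type $T$, put
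$$\xi=\frac{h(u_t(y))-c_T(t)}{\delta},\qquad \xi_i=\xi+\frac i2,$$
$$z_{y^i}(t)=u_t(y)+\delta\big(J(\xi_i)-\xi\big)v+3\delta\|v\|\zeta(\xi_i)e,\qquad i=0,1.$$
If $a_0\in R$, put $z_{a_0}(t)=u_t(a_0)$. Since $|J(\xi_i)-\xi|<1$, the required estimate holds with $c=1+\|v\|+3\|v\|\|e\|$.

Call a point $x\in R'$ of type $T$ *aligned* at $t$ if $h(z_x(t))\in c_T(t)+\delta\mathbb Z$. The point $a_0$ is always aligned, and
$$h(z_{y^i}(t))=c_T(t)+\delta J(\xi_i).$$
If $y^i$ is not aligned, then $\operatorname{dist}(\xi_i,\mathbb Z)>\frac13$ and $\operatorname{dist}(\xi_{1-i},\mathbb Z)<\frac16$. Hence $\zeta(\xi_i)=1$ and $\zeta(\xi_{1-i})=0$, and (2.1) gives
$$z_{y^i}(t)-z_{y^{1-i}}(t)\succeq\delta\|v\|e\succ0.$$
Thus a point that is not aligned is strictly dominated by the other member of its pair. Aligned points of different types have different values. This proves $(*)$.

*Conclusion in both cases.* Take continuous $\beta_y:X\to[0,1]$, $y\in R'$, with disjoint supports and $\beta_y(y)=1$. Put
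$$\tilde u_t(x)=u_t(x)+\sum_{y\in R'}\beta_y(x)\big(z_y(t)-u_t(y)\big),$$
$$\theta_t(x)=\min\Big\{(2c+1)\delta,\ \min_{y\in R'}\big(\|\tilde u_t(x)-\tilde u_t(y)\|+d(x,y)\big)\Big\}.$$
Define $q_t'$ by $u+q_t'=\tilde u_t+\theta_te$. Then $t\mapsto q_t'$ is continuous into $\mathcal E$, and $\|q_t'-q_t\|\le c\delta+(2c+1)\delta\|e\|$. The new objective equals $z_y(t)$ at each $y\in R'$.

Let $x\in Q\cap(A\cup B)$ with $x\notin R'$. By (3.9), $\theta_t(x)$ equals the inner minimum. If that minimum is attained at $y$, then (2.1) gives
$$(u+q_t')(x)-(u+q_t')(y)\succeq d(x,y)e\succ0.$$
So all weak solutions in $A\cup B$ belong to $R'$, and $(*)$ excludes a tie. □

To combine these perturbations for different feasible sets, we need a selection lemma. For $D=\emptyset$ it is due to Uspenskij [17], and the proof follows his method. Exceptional sets of bounded dimension appear in Michael [11], and the use of such selections to avoid negligible sets appears in Gutev and Valov [8].

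**Lemma 3.6.** *Let $M$ be a compact metric C-space, $n\ge0$ an integer, and $D\subset M$ with $\dim D<n$. Let $G\subset M\times\mathcal E$ be open, with nonempty sections $G(\lambda)$. Suppose that every continuous mapping of the $j$-sphere into $G(\lambda)$ is null-homotopic in $G(\lambda)$ whenever $\lambda\notin D$ or $j\le n-2$. Then there is a continuous $q:M\to\mathcal E$ with $q(\lambda)\in G(\lambda)$ for all $\lambda$.*

*Proof.* We construct finite indexed families $\mathcal U_0,\mathcal U_1,\dots$ of open subsets of $M$. Let $\mathcal N_j$ be the following simplicial complex. A simplex consists of at most one member from each of $\mathcal U_0,\dots,\mathcal U_j$, and the closures of its members have a common point. Thus $\dim\mathcal N_j\le j$. Put $\mathcal N_{-1}=\emptyset$. Let $\mathcal N_j(\lambda)$ be the subcomplex spanned by the members whose closures contain $\lambda$.

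Along with the families, we construct compatible continuous mappings $\gamma:\mathcal N_j\to\mathcal E$ such that
$$\gamma(\mathcal N_j(\lambda))\subset G(\lambda),\qquad\lambda\in M.\tag{3.10}$$

For $j<n$, the family $\mathcal U_j$ will cover $M_j=M$. Once these $n$ families are built, (D3) gives finite disjoint open families $\mathcal V_j$ refining $\mathcal U_j$, $j<n$, which together cover $D$. Let $M'$ be the compact set they leave uncovered. For $j\ge n$, the family $\mathcal U_j$ will cover $M_j=M'$.

At stage $j$, let $\lambda\in M_j$. Then $j\le n-1$ or $\lambda\notin D$. Since $\dim\mathcal N_{j-1}(\lambda)\le j-1$, the hypothesis lets us extend $\gamma|_{\mathcal N_{j-1}(\lambda)}$, cell by cell, to a mapping $\gamma_\lambda$ of the cone over $\mathcal N_{j-1}(\lambda)$ into $G(\lambda)$. The cone over the empty complex is a point.

The image of $\gamma_\lambda$ is compact. Hence $\lambda$ has an open neighborhood $U_\lambda$ with $\overline{U_\lambda}\times\operatorname{im}\gamma_\lambda\subset G$. Shrink it so that $\overline{U_\lambda}$ misses every closure of an earlier member that does not contain $\lambda$. Let $\mathcal U_j$ be a finite cover of $M_j$ by such neighborhoods. Every new simplex with vertex $U_\lambda$ lies in the cone over $\mathcal N_{j-1}(\lambda)$ with apex $U_\lambda$. Defining $\gamma$ there by $\gamma_\lambda$ preserves (3.10).

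Since $M'$ is a C-space, it is covered by finite disjoint open families $\mathcal V_j$ refining $\mathcal U_j$, $n\le j\le J$. Take a partition of unity $(\alpha_V)$ on $M$ subordinate to $\mathcal V_0\cup\dots\cup\mathcal V_J$. For $V\in\mathcal V_j$, choose $U(V)\in\mathcal U_j$ containing $V$. Each $\lambda$ lies in at most one member of each $\mathcal V_j$, so the barycentric combination $\sum_V\alpha_V(\lambda)U(V)$ belongs to $\mathcal N_J(\lambda)$. Its image under $\gamma$ is the required $q(\lambda)$. □

Define the *exceptional set* of the feasible mapping by
$$D=\begin{cases}\{\lambda:F(\lambda)\text{ has at least two points}\},&m=1,\\ \{\lambda:F(\lambda)\text{ has at least two isolated points}\},&2\le m<\infty,\\ \emptyset,&m=\infty.\end{cases}$$

**Theorem 3.7.** *Suppose that $\Lambda$ is a countable union of compact C-spaces. This holds, in particular, if $\Lambda$ is $\sigma$-compact and finite-dimensional. The following statements are equivalent.*

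(i) $\dim D<m$.

(ii) *The families $f\in\mathcal F$ such that $f_\lambda$ is injective on $S_f^w(\lambda)$ for every $\lambda$ form a dense $G_\delta$ set.*

(iii) *The everywhere essential families contain a dense $G_\delta$ subset of $\mathcal F$.*

(iv) *The families $f$ for which $S_f$ is lsc on $\Lambda$ are dense in $\mathcal F$.*

*Proof.* Lemma 2.4 and Remark 2.3 give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Fix a countable base $\mathcal B$ of $X$ whose members have compact closures.

*(i)$\Rightarrow$(ii).* Let $M\subset\Lambda$ be a compact C-space, and let $A,B\subset X$ be disjoint compact sets. Let $\mathcal O(A,B,M)$ consist of the $f\in\mathcal F$ such that no $(f_\lambda,F(\lambda))$, $\lambda\in M$, has an $(A,B)$-tie. This set is open, by (3.8) and the compactness of $M$.

To prove that it is dense, fix $f\in\mathcal F$ and $\varepsilon>0$. By (3.8), the set
$$G=\{(\lambda,q)\in M\times\mathcal E:\ \|q\|<\varepsilon,\ (f_\lambda+q,F(\lambda))\text{ has no }(A,B)\text{-tie}\}$$
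is open. Its sections are nonempty, by Lemma 3.5(a) with $P$ a point.

Consider a continuous mapping of the $j$-sphere into $G(\lambda)$, where $j+1<m$ or $\lambda\notin D$. Extend it to a mapping of the $(j+1)$-ball into the open $\varepsilon$-ball of $\mathcal E$. By Lemma 3.5, the extension can be approximated uniformly by mappings into $G(\lambda)$. The only case not covered by that lemma is $m=1$ and $\lambda\notin D$, where $F(\lambda)$ is a singleton and no tie can occur. Since $G(\lambda)$ is open, a sufficiently close approximation is linearly homotopic within $G(\lambda)$, on the sphere, to the original mapping. The original mapping is therefore null-homotopic.

Apply Lemma 3.6 to $D\cap M$, with $n=m$ if $m<\infty$ and $n=0$ otherwise. By Dugundji's extension theorem, the resulting selection extends to a continuous mapping $q$ of $\Lambda$ into the open $\varepsilon$-ball of $\mathcal E$. The family $f(x,\lambda)+q(\lambda)(x)$ belongs to $\mathcal O(A,B,M)$. This proves density.

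Let $A,B$ range over disjoint closures of members of $\mathcal B$, and let $M$ range over countably many compact C-spaces covering $\Lambda$. The intersection of the sets $\mathcal O(A,B,M)$ is exactly the set in (ii). Baire's theorem completes this implication.

*(iv)$\Rightarrow$(i).* Suppose $\dim D\ge m$, so that $m<\infty$. We construct a ball in $\mathcal F$ on which lower semicontinuity fails.

First let $m\ge2$. For disjoint $U,V\in\mathcal B$, let $D_{U,V}$ be the set of $\lambda$ for which both $F(\lambda)\cap U$ and $F(\lambda)\cap V$ are singletons. Since $F$ is lsc, having at least one point in an open set is an open condition on $\lambda$, and so is having at least two. Thus $D_{U,V}$ is the intersection of an open and a closed set, and is $\sigma$-compact. The union of these sets is $D$. By (D1), some $D_{U,V}$ contains a compact $M$ with $\dim M\ge m$.

For $\lambda\in M$, write $F(\lambda)\cap U=\{a(\lambda)\}$ and $F(\lambda)\cap V=\{b(\lambda)\}$. The mappings $a,b$ are continuous because $F$ is lsc. Their graphs are compact and relatively open in the closed set
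$$\Gamma=\{(x,\lambda):\lambda\in M,\ x\in F(\lambda)\}.$$
Take $\tau:M\to Z$ and $\eta$ from (D2), scaled so that $\|\tau\|\le1$ and $\eta\le1$. On $\Gamma$ define
$$f(a(\lambda),\lambda)=0,\qquad f(b(\lambda),\lambda)=\tau(\lambda),\qquad f(x,\lambda)=(\kappa(x)+3)e\ \text{ elsewhere}.$$
A bounded continuous extension of $f-\kappa e$ to $X\times\Lambda$ gives a family $f\in\mathcal F$.

Let $f'\in\mathcal F$ satisfy $\sup\|f'-f\|<\eta/3$. For $\lambda\in M$, both $a(\lambda)$ and $b(\lambda)$ strictly dominate all other feasible points. The mapping
$$\tau'(\lambda)=f'(b(\lambda),\lambda)-f'(a(\lambda),\lambda)$$
is within $2\eta/3$ of $\tau$. By (D2), for all small $s>0$ there is $\lambda_s\in M$ with $\tau'(\lambda_s)=se$. Then $S_{f'}(\lambda_s)\cap V=\emptyset$. At a cluster point $\lambda_0$ of $\lambda_s$ as $s\downarrow0$, we have $\tau'(\lambda_0)=0$, so $b(\lambda_0)\in S_{f'}(\lambda_0)\cap V$. Hence $S_{f'}$ is not lsc.

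Now let $m=1$, with $(Z,C)=(\mathbb R,\mathbb R_+)$. By (D1), there are $U_0,V_0\in\mathcal B$ with disjoint closures and a compact $M$ with $\dim M\ge1$ such that $F(\lambda)$ meets both sets for all $\lambda\in M$. Take open $U\supset\overline{U_0}$ and $V\supset\overline{V_0}$ with disjoint compact closures. Take $\tau,\eta$ as before, and extend $\tau$ continuously to $\Lambda$ with $|\tau|\le1$.

Choose a continuous $\kappa_0\ge0$ with compact sublevel sets, equal to $0$ on $U_0\cup V_0$ and at least $3$ off $U\cup V$. Choose a continuous $\beta:X\to[0,1]$ equal to $0$ on $U$ and to $1$ on $V$. Put
$$f(x,\lambda)=\kappa_0(x)+\beta(x)\tau(\lambda).$$

Let $f'\in\mathcal F$ satisfy $\sup\|f'-f\|<\eta/3$, and let $\lambda\in M$. The minima $\mu_U(\lambda),\mu_V(\lambda)$ of $f'_\lambda$ on $F(\lambda)\cap\overline U$ and $F(\lambda)\cap\overline V$ are below $4/3$, while $f'_\lambda>5/3$ off $U\cup V$. They are therefore attained in $U$ and $V$. Since $F$ is lsc with closed graph, both minima are continuous on $M$. The function $\tau'=\mu_V-\mu_U$ is within $2\eta/3$ of $\tau$. As above, there are parameters with $\tau'>0$ converging to one with $\tau'=0$. The former have no solution in $V$, and the latter has one. So $S_{f'}$ is not lsc. □

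The next example shows that the assumption on $\Lambda$ in Theorem 3.7 cannot be omitted, and that Corollary 3.3 does not extend to all moving feasible sets. It adapts a construction of Dranishnikov [4].

**Example 3.8.** Let $Z=\mathbb R^m$ with $2\le m<\infty$, and put $n_i=m2^{i-1}$. Let
$$X=\prod_{i\ge1}\mathbb S^{n_i},\qquad\Lambda=\prod_{i\ge1}\mathbb{RP}^{n_i}.$$
Let $F(\lambda)$ be the fiber over $\lambda$ of the quotient mapping $x\mapsto[x]$. This mapping is continuous and open, so $F$ is lsc with closed graph. Its values are orbits of the group $H=\{-1,1\}^{\mathbb N}$ and are Cantor sets. Thus $D=\emptyset$.

We claim that every $f\in\mathcal F$ has some $f_\lambda$ constant on $F(\lambda)$. For finite nonempty $I\subset\mathbb N$, consider the Fourier coefficient with respect to Haar measure,
$$\hat f_I(x)=\int_H\Big(\prod_{i\in I}\epsilon_i\Big)f(\epsilon x,[x])\,d\epsilon.$$
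Fix $n$ and freeze the coordinates $x_i$, $i>n$. The coefficients with $I\subset\{1,\dots,n\}$ form a section of a vector bundle over $\prod_{i\le n}\mathbb{RP}^{n_i}$. For each $I$, this bundle has as summands $m$ copies of the tensor product of the tautological line bundles indexed by $I$. Its top Stiefel–Whitney class is
$$\prod_{\emptyset\ne I\subset\{1,\dots,n\}}\Big(\sum_{i\in I}\alpha_i\Big)^m\ \in\ \mathbb F_2[\alpha_1,\dots,\alpha_n]/(\alpha_1^{n_1+1},\dots,\alpha_n^{n_n+1}).$$
In the lexicographic order with $\alpha_n>\dots>\alpha_1$, the leading monomial of this product is $\prod_i\alpha_i^{n_i}$. The class is therefore nonzero, and the section has a zero. By compactness, all $\hat f_I$ vanish at a common point. This proves the claim.

At that parameter every feasible point $a$ is a solution, and none is essential: add $s\beta e$, where $\beta$ is continuous, equals $1$ near $a$ and vanishes at another feasible point. So no family is everywhere essential.

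Now compose $F$ with a continuous surjection of the Cantor set onto $\Lambda$. Theorem 3.7 applies to the new feasible mapping. Nevertheless, no objective independent of the parameter is everywhere essential for it. Hence the conclusion of Corollary 3.3 fails for $f=0$.

Finally, perturbations that are small in the Lipschitz norm do not suffice, even when they may depend on the parameter.

**Example 3.9.** Let $m<\infty$, let $\Lambda$ be the closed unit ball of $Z$, and let $X=F(\lambda)=[-2,2]$. Consider
$$f(x,\lambda)=d(x,\{-1,1\})e+\tfrac12x\lambda+q(x,\lambda),$$
where $q$ is continuous, $\sup\|q\|\le\frac14$, and each $q(\cdot,\lambda)$ is $\frac14$-Lipschitz. By (2.1), every $x\ne\pm1$ is strictly dominated by a nearest point of $\{-1,1\}$. For small $s>0$, Brouwer's theorem gives $\lambda_s$ with $f(1,\lambda_s)-f(-1,\lambda_s)=se$. Then $S_f(\lambda_s)=\{-1\}$, whereas $S_f=\{-1,1\}$ at any cluster point of $\lambda_s$ as $s\downarrow0$. Thus $S_f$ is not lsc.

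## 4 Applications

We first return to the model of Fan, Cheng and Wang [5],
$$(VP)\qquad\min{}_{\preceq}\ f(x,\lambda)\quad\text{s.t.}\quad g(x)\in K.$$
Here $f\in\mathcal F$, the mapping $g$ from $X$ into a Banach space $Y$ is continuous and open, and $K\subset Y$ is closed.

**Corollary 4.1.** *Let $m\ge2$. Let $\lambda\mapsto K(\lambda)$ be continuous in the Hausdorff distance, and suppose that each $K(\lambda)$ is closed, meets $g(X)$ and has no isolated points.*

(a) *If $\Lambda$ is finite-dimensional, there is a dense $G_\delta$ set of $f\in\mathcal F$ such that, for every $\lambda$ and every solution $\bar x$ of $(VP)$ at $(\lambda,K(\lambda))$,*
$$\{x:g(x)\in K(\lambda),\ f(x,\lambda)=f(\bar x,\lambda)\}=\{\bar x\}.$$
*For these $f$, the solution mapping of $(VP)$, as a function of $(\lambda,K)$, is lsc at every $(\lambda,K(\lambda))$.*

(b) *If $K(\lambda)=K_0$ is constant, then for every $f\in\mathcal F$ there is an arbitrarily small continuous $p(x)$ such that the solution mapping for $f+p$ is lsc at every $(\lambda,K_0)$.*

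*Proof.* If $x$ were isolated in $g^{-1}(K(\lambda))$, the openness of $g$ would make $g(x)$ isolated in $K(\lambda)$. Hence $F(\lambda)=g^{-1}(K(\lambda))$ has no isolated points. Apply Theorem 3.7, Corollary 3.3 and Remark 2.3. □

Part (a) covers feasible cone constraints $g(x)\in b(\lambda)-C_0$, where $b$ is continuous and $C_0\subset Y$ is a nonzero closed convex cone. The number of parameters may be any finite number.

Next, let $X$ and $\Lambda$ be compact, and let $\ell:X\times\Lambda\to\mathbb R$ be continuous. The pessimistic bilevel problem with a vector lower level (see [1] for such lower levels) is
$$(BP)\qquad\min_{\lambda\in\Lambda}\ \sup_{x\in S_f(\lambda)}\ell(x,\lambda).$$
Pessimistic problems can fail to have solutions, and lower semicontinuity of the lower-level solution mapping is the standard sufficient condition for existence [10, 14].

**Corollary 4.2.** *Let $X$ and $\Lambda$ be compact. Let $\mathcal P$ be the set of $f\in\mathcal F$ for which $(BP)$ has a solution for every continuous $\ell$.*

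(a) *Suppose that $\Lambda$ is a C-space. If $\dim D<m$, then $\mathcal P$ contains a dense $G_\delta$ set. Otherwise the complement of $\mathcal P$ has nonempty interior.*

(b) *Suppose that $m\ge2$ and that $F$ is constant, with no isolated feasible points. For every $f\in\mathcal F$, there is an arbitrarily small continuous $p(x)$ with $f+p\in\mathcal P$.*

*Proof.* By Theorem 3.7 and Corollary 3.3, it suffices to show that $f\in\mathcal P$ if and only if $S_f$ is lsc.

If $S_f$ is lsc, the objective of $(BP)$ is lower semicontinuous on the compact space $\Lambda$ and attains its minimum.

If $S_f$ is not lsc, there are $\lambda_n\to\lambda_0$, a point $\bar x\in S_f(\lambda_0)$ and an open $U\ni\bar x$ with $S_f(\lambda_n)\cap U=\emptyset$. Take a continuous $\beta:X\to[0,1]$ with $\beta(\bar x)=1$ and $\beta=0$ off $U$, and put
$$\ell(x,\lambda)=\beta(x)+\operatorname{dist}(\lambda,\lambda_0).$$
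The objective of $(BP)$ is then positive everywhere and tends to $0$ along $(\lambda_n)$. Hence $f\notin\mathcal P$. □

## References

[1] H. Bonnel and J. Morgan, Semivectorial bilevel optimization problem: penalty approach, *J. Optim. Theory Appl.* 131 (2006) 365–382.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] R. Deville and A. Procházka, A parametric variational principle and residuality, *J. Funct. Anal.* 256 (2009) 3568–3587.

[4] A.N. Dranishnikov, A fibration that does not accept two disjoint many-valued sections, *Topology Appl.* 35 (1990) 71–73.

[5] X. Fan, C. Cheng and H. Wang, Essential solutions of parametric vector optimization problems, *Pac. J. Optim.* 9 (2013) 413–425.

[6] M.K. Fort, Essential and nonessential fixed points, *Amer. J. Math.* 72 (1950) 315–322.

[7] P.G. Georgiev, Parametric Borwein–Preiss variational principle and applications, *Proc. Amer. Math. Soc.* 133 (2005) 3211–3225.

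[8] V. Gutev and V. Valov, Continuous selections and C-spaces, *Proc. Amer. Math. Soc.* 130 (2002) 233–242.

[9] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.

[10] R. Lucchetti, F. Mignanego and G. Pieri, Existence theorems of equilibrium points in Stackelberg games with constraints, *Optimization* 18 (1987) 857–866.

[11] E. Michael, Continuous selections and finite-dimensional sets, *Pacific J. Math.* 87 (1980) 189–197.

[12] D.T. Peng, Essential solutions and essential components of the solution set of infinite-dimensional vector optimization problems, *Math. Appl.* 22 (2009) 358–364.

[13] M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361, 2021.

[14] D. Salas, Introduction to bilevel optimization: a perspective from variational analysis, arXiv:2511.05793, 2025.

[15] Y. Sawaragi, H. Nakayama and T. Tanino, *Theory of Multiobjective Optimization*, Academic Press, Orlando, 1985.

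[16] H. Topalova and N. Zlateva, Generic continuity of the perturbed minima of certain parametric optimization problems, arXiv:2410.09526, 2024.

[17] V.V. Uspenskij, A selection theorem for C-spaces, *Topology Appl.* 85 (1998) 351–374.

[18] S.W. Xiang and Y.H. Zhou, Continuity properties of solutions of vector optimization, *Nonlinear Anal.* 64 (2006) 2496–2506.

[19] S.W. Xiang and Y.H. Zhou, On essential sets and essential components of efficient solutions for vector optimization problems, *J. Math. Anal. Appl.* 315 (2006) 317–326.

[20] J. Yu, Essential weak efficient solution in multiobjective optimization problems, *J. Math. Anal. Appl.* 166 (1992) 230–235.
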